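# Iterate Averaging under Gaussian Process Perturbations: The Exact Variance Floor and Arbitrarily Long Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterate averaging for gradient descent on a $P$-dimensional quadratic perturbed by one fixed sample of an isotropic Gaussian process. Granziol et al. bound the variance of the average of $n$ iterates from above when $\log n\ll P$. We strengthen their theorem in three ways. (1) For $n\le e^{cP}$, with no assumption on how fast the kernel decays, we approximate the law of the average by an explicit Gaussian. (2) For polynomially decaying kernels this gives the variance with its exact constant, including a floor at which averaging saturates. (3) For rough kernels such as Matérn-3/2 we remove the restriction on $n$ altogether. The restriction also disappears for smooth kernels once any fixed amount of independent noise is present.

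## 1 Introduction

Iterate averaging (IA) returns $w_{\rm avg}=\frac1n\sum_{t=1}^n w_t$ in place of the final iterate. It is a classical variance reduction method [9], and with a large learning rate it improves the test error of deep networks [6]. The standard analysis assumes that every step sees fresh noise. The discrepancy between training and true loss, however, is a function of the weights and persists throughout training.

Granziol, Baskerville, Wan, Albanie and Roberts [5] model this discrepancy by a centred Gaussian process $\eta$ on $\mathbb R^P$ with covariance $k(-\frac12|w-w'|^2)$. For the true loss $L_{\rm true}(w)=\frac12w^THw$ and learning rate $\alpha$, the iteration is

$$w_{t+1}=w_t-\alpha\big(Hw_t+\nabla\eta(w_t)+\zeta_t\big).\tag{1}$$

Their model has $\zeta_t=0$. We allow independent $\zeta_t\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0\ge0$. Write $\sigma^2/B=k'(0)+\sigma_0^2$, where $B$ is the batch size, and let $\langle\cdot\rangle$ average over the eigenvalues $\lambda$ of $H$. The main result of [5], Theorem 2, gives for $\log n\ll P$ and $r=o(\sqrt P)$

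$$\frac1P\operatorname{Tr}\operatorname{Cov}(w_{\rm avg})\le\frac{\sigma^2}{Bn}\langle\lambda^{-2}\rangle+O(1)\Big(k'(-\tfrac{r^2}2)+\tfrac{r^2}Pk''(-\tfrac{r^2}2)\Big).\tag{2}$$

We quote the form in the appendix of [5]; its main text prints $\langle\lambda^{-1}\rangle$. The bound leaves open whether the second term is really present, and what happens in runs long enough to revisit the same regions of weight space.

## 2 Contributions

- We approximate the law of $w_{\rm avg}$ in Wasserstein distance for $n\le e^{cP}$ (Theorem 1).
- We prove the same estimate **for arbitrarily large $n$** in the original model $\sigma_0=0$ when the kernel is rough, and for every kernel when $\sigma_0>0$ (Theorem 2).
- For polynomially decaying kernels we replace (2) by an asymptotic equality (Corollary 3). The dependence term is present, and it decreases with the learning rate.

**Related Work & Motivation:** The closest results are [5] and the version in Baskerville's thesis [2, Theorem 5.2], which assumes exponential decay of $k$ and $\log n\ll P^{1-\theta}$. The proof in [5] applies the covariance formula for deterministic points to the iterates, although these depend on $\eta$. We account for that dependence and do not rely on (2).

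Benning and Döring [3] analyse gradient methods on isotropic Gaussian functions for a fixed number of steps, with the covariance scaled by $1/P$. We use the same sequential conditioning principle. Kong and Tao [7] showed that deterministic descent with a large step on a multiscale objective can behave stochastically. Our decomposition of the average follows Polyak and Juditsky [9]. Lemma 7 adapts the Fourier approach to Gaussian occupation densities of Berman [4] and Pitt [8]. We know of no earlier lower bound matching (2), and no version of it that is uniform in $n$.

## 3 Iterate Averaging: A Sharp Theory for Dependent Perturbations

### 3.1 The High Dimensional Law of the Average

Throughout, $\alpha,B,\sigma_0$ and $k$ are fixed. The spectrum of the symmetric matrix $H$ lies in a fixed compact subset of $(0,2/\alpha)$, and $w_0$ is deterministic with $|w_0|^2=O(P)$. The kernel is a valid covariance in every dimension, $0<k'(0)<\infty$, and for some $\beta\in(0,1]$

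$$k'(0)-k'(-u)=O(u^\beta)\qquad(u\downarrow0).\tag{3}$$

Condition (3) makes $\nabla\eta$ continuous. It holds whenever $k''(0)<\infty$.

**Notation:** $W_2$ is the quadratic Wasserstein distance, and we identify a random vector with its law. Laws include the randomness of $\eta$ unless we condition on it. Put

$$v=\frac{\alpha\sigma^2}B\Big\langle\frac1{\lambda(2-\alpha\lambda)}\Big\rangle,\qquad\delta^2=\frac{\alpha^2\sigma^2P}B,\qquad V_n=\frac{\sigma^2}{Bn}+k'(-Pv).\tag{4}$$

**Theorem 1.** *For every $\theta>0$ there are $c>0$ and $n_0$ such that the following holds when $P\ge n_0$ and $n_0\le n\le e^{cP}$. With probability at least $1-e^{-cP}$ the iterates are mutually at least $\delta/7$ apart. Moreover,*

$$\frac1PW_2^2\Big(w_n,\ \mathcal N\big(0,\tfrac{\alpha\sigma^2}BH^{-1}(2I-\alpha H)^{-1}\big)\Big)\le\theta,$$

$$\frac1PW_2^2\Big(w_{\rm avg},\ \mathcal N(0,V_nH^{-2})\Big)\le\theta\Big(\frac1n+k'(-\tfrac{\delta^2}2)\Big)+e^{-cP}.\tag{5}$$

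All proofs of theorems are in the appendix. Since $Pv\ge\delta^2$, the dependence terms in (4) and (5) involve the kernel only at distances of order $\sqrt P$, whereas (2) requires $o(\sqrt P)$.

### 3.2 A Closer Look at Long Runs

Call $k$ *rough* if $k'(0)-k'(-u)\asymp u^\beta$ as $u\downarrow0$ for some $\beta<1$. The Matérn-3/2 kernel is rough, since it has $k'(-u)=e^{-\sqrt{2u}}$ up to scaling. Any kernel with $k''(0)<\infty$ becomes rough after adding an arbitrarily small fixed multiple of it.

**Theorem 2.** *Suppose that $k$ is rough or that $\sigma_0>0$. For every $\theta>0$ there are $c>0$ and $n_0$ such that (5) holds for all $P\ge n_0$ and all $n\ge n_0$. Furthermore, $|w_n|^2/P-v\to0$ in probability as $P,n\to\infty$ at any relative rate.*

Separation of the iterates cannot explain this result, because sufficiently many points in a bounded region must include close pairs. Instead we show that a rough gradient amplifies microscopic uncertainty about the current iterate, at every location and every small scale.

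### 3.3 The Variance Floor

**Corollary 3.** *Suppose that $k'(-u/2)\le Ck'(-u)$ for all $u>0$ and some constant $C$. Let $P,n\to\infty$, either with $\log n\ll P$ or under the hypothesis of Theorem 2. Then*

$$\frac1P\operatorname{Tr}\operatorname{Cov}(w_{\rm avg})\sim\langle\lambda^{-2}\rangle\Big(\frac{\sigma^2}{Bn}+k'(-Pv)\Big),\qquad\mathbb EL_{\rm true}(w_{\rm avg})\sim\frac P2\langle\lambda^{-1}\rangle V_n.\tag{6}$$

*For any kernel, (6) also holds if $P,n\to\infty$ with $\log n\ll P$ and $nk'(-\delta^2/2)$ bounded.*

*Proof.* The doubling condition gives $k'(-\delta^2/2)=O(k'(-Pv))$ and $k'(-Pv)\ge P^{-O(1)}$. As $\theta$ is arbitrary, the left side of (5) is $o(V_n)$ in every case listed. The triangle inequality in $L^2$ gives (6). ∎

For the squared exponential kernel, the last assertion covers the whole range $\log n\ll P$. For the rational quadratic kernel $k(-u)=(1+u)^{-p}$, averaging saturates at $n\asymp P^{p+1}$. Because $v$ increases with $\alpha$, a larger learning rate lowers the floor.

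## 4 Conclusion

The iterate average carries two errors. One is the usual sampling error of order $1/n$ in variance. The other is the mean of the perturbing gradient over the cloud of iterates, and it produces the floor $k'(-Pv)$. For rough kernels, estimate (5) persists however long training runs.

**Limitations:** For smooth kernels with $\sigma_0=0$ we reach only $n\le e^{cP}$. For kernels decaying faster than every polynomial, we bound the floor from above but do not identify it. We do not treat coordinatewise asymptotics of the means, strided averages or adaptive optimisers.

## References

[1] R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] N. P. Baskerville. Random matrix theory and the loss surfaces of neural networks. arXiv:2306.02108, 2023.

[3] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR* 27, 2026.

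[4] S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

[5] D. Granziol, N. P. Baskerville, X. Wan, S. Albanie and S. Roberts. Iterative averaging in the quest for best test error. arXiv:2003.01247. Journal version: *JMLR* 25(20), 2024.

[6] P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov and A. G. Wilson. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

[7] L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*, 2020.

[8] L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27, 1978.

[9] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[10] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1838.

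## A Derivations

### A.1 Preliminaries

Schoenberg's theorem [10] states that a continuous kernel valid in every dimension has the form $k(-u)=\int_{[0,\infty)}e^{-su}\mu(ds)$ for a finite measure $\mu$. Divide the weights by $\alpha\sigma/\sqrt B$. Then (1) becomes

$$w_{t+1}=Aw_t+f(w_t)+\sqrt{\nu(\{\infty\})}\,\xi_t,\qquad A=I-\alpha H.$$

Here the $\xi_t$ are independent standard Gaussian vectors and $\nu$ is a probability measure on $(0,\infty]$. Its atom at infinity is $B\sigma_0^2/\sigma^2$. The rest of $\nu$ is the image of $(B/\sigma^2)s\,\mu(ds)$ under $s\mapsto\alpha^2\sigma^2s/B$. Differentiating the kernel gives

$$\operatorname{Cov}(f(x+d),f(x))=\int_{(0,\infty)}K_s(d)\,\nu(ds),\qquad K_s(d)=e^{-s|d|^2/2}(I-s\,dd^T).\tag{7}$$

We use the notation

$$a=\|A\|<1,\qquad a'=\tfrac{1+a}2,\qquad G=(I-A)^{-1},\qquad\Sigma=(I-A^2)^{-1},\qquad R=P^2,$$

$$m_s=\nu((s,\infty]),\qquad g(u)=\int_{(0,\infty)}e^{-su}\nu(ds),\qquad\rho=g(P/2).$$

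In these units $\delta^2=P$ and $v=\operatorname{Tr}\Sigma/P\ge1$. The target law in (5) is $\mathcal N(0,(1/n+g(Pv))G^2)$, and $\rho$ is a fixed multiple of $k'(-\delta^2/2)$. Constants $C$ depend only on the standing assumptions, and $P$ is always sufficiently large.

For an interval $E$, let $f_E$ be the field obtained by restricting (7) to $s\in E$. A finite partition of $(0,\infty)$ represents $f$ as a sum of independent fields of this kind. For unit vectors $u$, (7) and (3) give

$$\|K_s(d)\|\le2e^{-s|d|^2/4},\qquad\operatorname{Var}\big(u^T(f_E(d)-f_E(0))\big)\le\int_E\min(4,3s|d|^2)\,\nu(ds)\le C\min(1,|d|^{2\beta}).\tag{8}$$

The unit ball has volume at most $(2\pi e/P)^{P/2}$. Hence a Gaussian vector $X$ with covariance at least $\tau^2I$ satisfies

$$\sup_z\mathbb P(|X-z|\le r)\le\big(2r/(\tau\sqrt P)\big)^P.\tag{9}$$

**Lemma 1.** *Let $X:\mathbb R^P\to\mathbb R^P$ be a continuous centred Gaussian field with $\operatorname{Var}(u^T(X(x)-X(y)))\le\min(1,|x-y|^{2\beta})$ for unit $u$. Fix $r\le1$. Each of*

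$$\sup_{|x|\le r}\frac{|X(x)-X(0)|}{r^\beta},\qquad\sup_{x\ne0}\frac{|X(x)-X(0)|}{|x|^{\beta/2}}$$

*exceeds $C\sqrt P+t$ with probability at most $e^{-t^2/2}$.*

*Proof.* For any $r>0$, consider $u^T(X(x)-X(0))$ on $|u|=1$, $|x|\le r$. In the canonical metric, its covering number at scale $\epsilon\min(1,r^\beta)$ is at most $(C(1+r)/\epsilon)^{CP}$. Dudley's inequality bounds its expected supremum by $C\min(1,r^\beta)\sqrt{P\log(2+r)}$.

Thus the first supremum has mean at most $C\sqrt P$. So does the second, by summing over the shells $2^{j-1}<|x|\le2^j$, $j\in\mathbb Z$. Both are suprema of Gaussians of variance at most one, so the Borell–TIS inequality [1] applies. ∎

Consequently $|f_E(x)|\le Z(1+|x|)^{1/2}$ for all $x$, where $\mathbb P(Z>C(\sqrt P+t))\le2e^{-t^2}$. Any recursion $x_{t+1}=Ax_t+f_E(x_t)+\tau\xi_t$ with $\tau\le1$ therefore obeys $|x_{t+1}|\le a'|x_t|+C(1+Z^2)+|\xi_t|$. Started at $w_0$, it satisfies

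$$\sup_t\|x_t\|_{L^p}\le C(P+p)\qquad(p\ge1).\tag{10}$$

In particular, an event of probability $q$ contributes at most $CP^2\sqrt q$ to the second moment of an iterate or of an average of iterates.

A *query of the band above $s$* at $x$ returns $f_{(s,\infty)}(x)+\sqrt{\nu(\{\infty\})}\,\xi$ with a new $\xi$. Query points may depend on earlier answers and on independent randomness. The conditional law of the next answer is then given by Gaussian regression with the points treated as deterministic. This follows by induction: given the past, the next point is known and the field is still Gaussian.

**Lemma 2.** *After at most $N$ queries of the band above $s$, let $O$ be the vector of answers and $\Gamma$ its covariance matrix computed for deterministic points. Put $\Delta=2Ne^{-sr^2/4}$.*

1. *If the points are mutually at least $r$ apart, then $\Gamma\succeq(1-\Delta)m_sI$.*
2. *Suppose $\Gamma\succeq\gamma m_sI\succ0$, $\Delta^2\le\gamma/2$, and the next point is at least $r$ from all earlier ones. Then the next answer has conditional covariance at least $m_sI/2$. Its conditional law is within $\Delta|O|/(\gamma\sqrt{m_s})+\sqrt P\Delta^2/\gamma$ of $\mathcal N(0,m_sI)$ in total variation.*

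*Proof.* By (8), the norms of the off-diagonal blocks in each block row sum to at most $m_s\Delta$. This proves part 1.

In part 2, the cross-covariance $Q$ likewise has norm at most $m_s\Delta$. The conditional mean $Q\Gamma^{-1}O$ has norm at most $\Delta|O|/\gamma$. The conditional covariance $m_sI-Q\Gamma^{-1}Q^T$ lies between $m_s(1-\Delta^2/\gamma)I$ and $m_sI$. The Gaussian relative entropy formula and Pinsker's inequality finish the proof. ∎

**Lemma 3.** *Let $m_s>0$ and $\Delta=2ne^{-sr^2/4}\le1/2$. Condition on the components of $f$ in $(0,s]$ and on the starting point, which may be random but is independent of $f$. The iterates can be coupled with the chain*

$$x_{t+1}=Ax_t+f_{(0,s]}(x_t)+\sqrt{m_s}\,\xi_t,\qquad x_0=w_0,$$

*so that up to time $n$ the two agree and are $r$-separated, except with probability*

$$n^2\big(2r/\sqrt{m_sP}\big)^P+Cn^2\sqrt P\,\Delta.$$

*Proof.* While the paths agree and are separated, couple their next increments maximally. Lemma 2 applies with $\gamma=1/2$. On agreement, $O=\sqrt{m_s}(\xi_0,\dots,\xi_{t-1})$, a vector of expected norm at most $\sqrt{m_snP}$. Summing over steps gives the second term. By (9), the first term bounds the probability that the chain $x$ is not separated. ∎

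### A.2 Proof of Theorem 1

Fix a small $\kappa>0$; constants $C$ will not depend on it. Choose $s_*\in(0,\kappa]$ with $\nu((0,s_*])\le\kappa$, and put $\phi=f_{(0,s_*]}$ and $\varsigma^2=m_{s_*}\ge1-\kappa$. The *reference chain* is

$$x_{t+1}=y_t+\varsigma\xi_t,\qquad y_t=Ax_t+\phi(x_t).\tag{11}$$

Let $\pi=\mathcal N(0,\varsigma^2\Sigma)$ and $b=\int\phi\,d\pi$. Define the stationary chain $z_{t+1}=Az_t+\varsigma\xi_t$, with $z_0\sim\pi$ independent of everything else. Write $\|\cdot\|_\phi$ for the $L^2$ norm conditional on $\phi$.

**Lemma 4.** *There are an event $\mathcal G$ and a variable $U$, both determined by $\phi$, with $\mathbb P(\mathcal G^c)\le Ce^{-P}$ and $\mathbb EU^2\le C$, such that the following holds on $\mathcal G$. We have $|\phi(x)|\le R$ for $|x|\le R+1$. For every $x_0$ and $n\ge1$, with $Y=1+|y_0|/\sqrt P$,*

$$\|x_n-z_n\|_\phi\le C\sqrt P\,(Ya'^n+\sqrt\kappa),\tag{12}$$

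$$\|x_{\rm avg}-G(b+\varsigma\xi_{\rm avg})\|_\phi^2\le CP\Big(\frac{Y^2}{n^2}+\frac\kappa n+U\rho\Big(\frac Yn+\sqrt\kappa\Big)\Big).\tag{13}$$

*Proof.* **The slow field is small.** For each $x$ we have $\mathbb Ee^{|\phi(x)|^2/4\kappa}\le2^{P/2}$. Let $\mathcal G$ be the event that $\int e^{|\phi|^2/4\kappa}\,d\mathcal N(0,\varsigma^2I)\le e^{2P}$ and that $|\phi|\le R$ on the stated ball. Markov's inequality and Lemma 1 bound $\mathbb P(\mathcal G^c)$.

Apply the Donsker–Varadhan inequality $\int\psi\,dQ\le\mathrm{KL}(Q\|Q_0)+\log\int e^\psi dQ_0$ with $Q=\mathcal N(y,\varsigma^2I)$ and $Q_0=\mathcal N(0,\varsigma^2I)$. On $\mathcal G$ it gives

$$\mathbb E_\xi|\phi(y+\varsigma\xi)|^2\le4\kappa(2P+|y|^2)\qquad\text{for all }y.\tag{14}$$

For small $\kappa$ it follows that $\|y_t\|_\phi\le a'\|y_{t-1}\|_\phi+C\sqrt P$. Hence, for $t\ge1$,

$$\|x_t\|_\phi\le C\sqrt P(1+Ya'^t),\qquad\|\phi(x_t)\|_\phi\le C\sqrt{\kappa P}(1+Ya'^t).$$

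Since $x_{t+1}-z_{t+1}=A(x_t-z_t)+\phi(x_t)$ and $\|x_1-z_1\|_\phi\le CY\sqrt P$, we obtain (12).

**One step of noise smooths it.** Let $\bar\phi(y)=\mathbb E_\xi\phi(y+\varsigma\xi)$. We have $K_s(d)=s^{-1}\mathbb E[\omega\omega^Te^{i\omega^Td}]$ for $\omega\sim\mathcal N(0,sI)$, and smoothing multiplies the spectral measure by $e^{-\varsigma^2|\omega|^2}$. Thus $\bar\phi$ has covariance

$$\int_{(0,s_*]}(1+2\varsigma^2s)^{-P/2-1}K_{s/(1+2\varsigma^2s)}(d)\,\nu(ds).$$

The weight is at most $e^{-3sP/4}$. As in (8), each scalar increment of $\bar\phi$ therefore has variance at most $C\rho\min(1,|d|^2/P)$. Define

$$\Lambda(z)^2=\sup_{d\ne0}\frac{|\bar\phi(z+d)-\bar\phi(z)|^2}{\rho\sqrt P\,|d|}.$$

Lemma 1 with exponent $1$, applied to $\bar\phi(z+\sqrt P\,\cdot)/(C\sqrt\rho)$, gives $\mathbb E\Lambda(z)^4\le C$ for every $z$. Set $U^2=\mathbb E[\Lambda(Az_0)^4\mid\phi]$. Then $\mathbb EU^2\le C$.

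**Decomposition of the average.** Summing (11) over $t=1,\dots,n$ gives

$$\begin{aligned}G^{-1}x_{\rm avg}-b-\varsigma\xi_{\rm avg}={}&\frac{x_1-x_{n+1}}n+\frac1n\sum_{t=1}^n\big(\phi(x_t)-\bar\phi(y_{t-1})\big)\\&+\frac1n\sum_{t=0}^{n-1}\big(\bar\phi(y_t)-\bar\phi(Az_t)\big)+\frac1n\sum_{t=0}^{n-1}\big(\bar\phi(Az_t)-b\big).\end{aligned}$$

We bound the squared conditional norms of the four terms.

The first is at most $CPY^2/n^2$. The second is an average of martingale differences, so it is at most $n^{-2}\sum_t\|\phi(x_t)\|_\phi^2\le CP(\kappa/n+Y^2/n^2)$.

For the third, note that $y_t-Az_t=x_{t+1}-z_{t+1}$. By Cauchy–Schwarz and stationarity,

$$\|\bar\phi(y_t)-\bar\phi(Az_t)\|_\phi^2\le\rho\sqrt P\,U\,\|x_{t+1}-z_{t+1}\|_\phi.$$

Convexity and (12) give the bound $CPU\rho(Y/n+\sqrt\kappa)$.

For the fourth, $z\mapsto\bar\phi(Az)$ has mean $b$ under $\pi$, and second moment at most $C\kappa P$ by (14). The Hermite expansion shows that the lag-$j$ autocorrelation of any square-integrable function of $z_t$ is at most $a^j$ in modulus. This term is therefore at most $C\kappa P/n$. Adding the four bounds proves (13). ∎

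**Lemma 5.** *The vector $b$ is centred Gaussian, its covariance commutes with $A$, and $\|\operatorname{Cov}(b)-g(Pv)I\|\le C\kappa\rho$.*

*Proof.* Integrating (7) over $d\sim\mathcal N(0,2\varsigma^2\Sigma)$ gives

$$\operatorname{Cov}(b)=\int_{(0,s_*]}\det(I+2s\varsigma^2\Sigma)^{-1/2}(I+2s\varsigma^2\Sigma)^{-1}\,\nu(ds).$$

For $P\ge1/\kappa$, every eigenvalue of the integrand is $\exp(-sPv(1+O(\kappa)))$. It differs from $e^{-sPv}$ by at most $C\kappa sPv\,e^{-3sPv/4}\le C\kappa e^{-sP/2}$. The range $s>s_*$ contributes at most $e^{-s_*P/2}\rho\le\kappa\rho$ to $g(Pv)$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $s=s_*$ and $r=\varsigma\sqrt P/6\ge\sqrt P/7$. For sufficiently small $c=c(\kappa)$ and $n\le e^{cP}$, the coupling with (11) fails with probability at most $e^{-4cP}$. This proves the separation claim.

Take expectations in (13), noting that $\mathbb EY^2\le C$ when $x_0=w_0$. Use (10) on $\mathcal G^c$ and on the failure event. For $n\ge1/\kappa$ we obtain

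$$\frac1P\mathbb E|w_{\rm avg}-G(b+\varsigma\xi_{\rm avg})|^2\le C\sqrt\kappa\Big(\frac1n+\rho\Big)+CPe^{-2cP}.$$

The vectors $b$ and $\xi_{\rm avg}$ are independent, so $b+\varsigma\xi_{\rm avg}\sim\mathcal N(0,\operatorname{Cov}(b)+\varsigma^2I/n)$. Centred Gaussians with commuting covariances $S,S'$ satisfy $W_2^2\le P\|S-S'\|$. Lemma 5 now gives (5) once $\kappa$ is small in terms of $\theta$.

The same coupling and (12) give the claim about $w_n$, because $z_n\sim\mathcal N(0,\varsigma^2\Sigma)$. ∎

### A.3 Proof of Theorem 2

We first record a consequence of roughness. By (3), $\nu((s,\infty))\le C(g(0)-g(1/s))\le Cs^{-\beta}$, so $\int_{(0,s]}t\,\nu(dt)\le Cs^{1-\beta}$. Hence

$$g(0)-g(u)\le Cus^{1-\beta}+\nu((s,\infty)).$$

If $k$ is rough, taking $u$ to be a small constant times $1/s$ gives

$$\nu((s,\infty))\ge s^{-\beta}/C\qquad(s\ge1).\tag{15}$$

Under either hypothesis of Theorem 2, therefore, $\inf_{s\ge s_*}sm_s>0$.

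Keep $\kappa,s_*,\phi$ as above. Fix a sufficiently small $c_0=c_0(\kappa)\le1/10$ and put $L=c_0P$ and $T=\lceil e^L\rceil$. Let $\tau_0$ be the power of two in $(e^{-L}/2,e^{-L}]$. Set $\tau_t=\min(2^t\tau_0,1/2)$, and let $\ell\le P$ be the first index with $\tau_\ell=1/2$.

The next lemma compares a block of true iterates with the reference chain, simultaneously for all slightly randomised starting points.

**Lemma 6.** *Let $\Phi(\phi;x_1,\dots,x_T)\in[0,1]$ be measurable. Let $\Phi^*(\phi)$ be the supremum over $|x_0|\le R+1$ of its conditional expectation under (11). Let*

$$q(y)=\mathbb E[\Phi(\phi;w_{\ell+1},\dots,w_{\ell+T})\mid\phi,f]$$

*for the true iteration started from $\mathcal N(y,\tau_0^2I)$. With probability at least $1-Ce^{-P}$,*

$$\sup_{|y|\le R}q(y)\le\Phi^*+4e^{-L}.$$

*Proof.* Put $r_t=\tau_t\sqrt P/6$ and

$$s_t=\max(s_*,100L/r_t^2)=\max(s_*,3600c_0/\tau_t^2).$$

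For small $c_0$ we have $s_\ell=s_*$ and

$$m_{s_t}\ge2\tau_{t+1}^2\qquad\text{for all }t.\tag{16}$$

Indeed, if $s_t=s_*$ then $m_{s_t}\ge1/2$. Otherwise $m_{s_t}\ge\tau_t^2\inf_{s\ge s_*}(sm_s)/(3600c_0)\ge8\tau_t^2$.

**An experiment with many runs.** Fix $|y|\le R$ and condition on $\phi\in\mathcal G$. Perform $M=T^3$ runs of $\ell+T$ steps, one after another, on the same field. Use independent starting points and independent additive noise. Each step queries the band above $s_*$. At time $t$ of a run, apply two rules before querying:

- If $|w_t|>R+1$, abort the experiment. This run and all later ones score $0$.
- Otherwise, if $w_t$ is within $r_t$ of a point already queried in any run, discard this run. It scores $1$.

A completed run scores its value of $\Phi$.

There are at most $N=e^{5L}$ queried points, and they are always $r_0$-separated. Before an abort, every answer has norm at most $4R$. For each pair $(s_t,r_t)$, Lemma 2 has $\Delta\le2e^{-20L}$.

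By Lemma 2(1) and (16), the covariance matrix of the band above $s_0$ at the queried points is at least $\tau_1^2I\succeq e^{-2L}I$. The same holds for the band above each $s_t$, since $s_t\le s_0$. Thus Lemma 2(2) is always available with $\gamma=e^{-2L}$.

**Discarding is unlikely.** At time $t$, condition additionally on $f_{(0,s_t]}$. By Lemma 2(2) and (16), $w_{t+1}$ is then Gaussian with covariance at least $\tau_{t+1}^2I$. By (9), it causes a discard with probability at most $N3^{-P}$. This bound survives removal of the extra conditioning, and it also holds for the starting point.

**A surviving run follows the reference chain.** For $t\ge\ell$ we have $s_t=s_*$ and $|O|\le4R\sqrt N$. Lemma 2(2) puts each answer within $e^{-10L}$ of $\mathcal N(0,\varsigma^2I)$. Couple the run step by step with (11) started at $w_\ell$. Given all earlier runs, its expected score is at most

$$\Phi^*+(\ell+T+1)N3^{-P}+Te^{-10L}\le\Phi^*+e^{-L}.$$

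By Azuma's inequality, the mean score exceeds $\Phi^*+2e^{-L}$ with probability at most $\exp(-e^L/2)$.

**Fixing the field.** Let $\mathcal G'$ be the event that $|Ax+f(x)|\le a'R$ for all $|x|\le R+1$. Lemma 1 gives $\mathbb P(\mathcal G')\ge1-Ce^{-P}$.

Condition on $(\phi,f)\in\mathcal G\cap\mathcal G'$. An abort requires a starting displacement larger than $1$, or an additive noise vector larger than $(1-a')R$. It therefore has probability at most $1/4$.

Continue every discarded run to its end. The resulting values of $\Phi$ are conditionally independent with mean $q(y)$. In the absence of an abort they are at most the scores. So if $q(y)>\Phi^*+3e^{-L}$, Chebyshev's inequality shows that the mean score exceeds $\Phi^*+2e^{-L}$ with conditional probability at least $1/2$. Hence

$$\mathbb P\big(\mathcal G\cap\mathcal G'\cap\{q(y)>\Phi^*+3e^{-L}\}\big)\le2\exp(-e^L/2).$$

Finally, $|q(y)-q(y')|\le|y-y'|/\tau_0$, by comparing the starting laws in total variation. An $e^{-L}\tau_0$-net of the ball has $\exp(O(P^2))$ points, and a union bound completes the proof. ∎

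To apply Lemma 6 late in a run, we need the iterate to remain uncertain even when the field is known. Let $\mathcal M_\tau$ be the set of mixtures of the laws $\mathcal N(y,\tau^2I)$ with $|y|\le R$. Distances to these sets are in total variation.

**Lemma 7.** *Suppose that $k$ is rough and $\sigma_0=0$, and put $F(x)=Ax+f(x)$. There is $\epsilon=\epsilon(\beta)>0$ such that the following holds with probability at least $1-Ce^{-P}$. For every power of two $\tau\le\tau_0$, the image under $F$ of any law in $\mathcal M_\tau$ is within $\tau^{\epsilon/2}$ of both $\mathcal M_\tau$ and $\mathcal M_{2\tau}$.*

*Proof.* Since $\beta-2+1/\beta>0$, we can choose $\epsilon\in(0,\beta/4)$ such that $p=(1-\epsilon)/\beta>1$ and

$$(\beta-2\epsilon)-1+(1-\epsilon)(p-1)\ge3\epsilon.\tag{17}$$

Fix $\tau$ and $|y|\le R$. Let $Q$ be the image of $\mathcal N(y,\tau^2I)$ under $F$, and put $\Omega=\tau^{-(1-\epsilon)}$ and $j=\lceil5/\epsilon\rceil$. Note that $P\le c_0^{-1}\log(1/\tau)$, so fixed powers of $P$ are negligible against powers of $1/\tau$.

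**High frequencies.** Take independent $x_1,\dots,x_{2j}\sim\mathcal N(y,\tau^2I)$ and signs $e_i$, half of them positive. Averaging over $f$ first gives

$$\mathbb E|\widehat Q(\omega)|^{2j}\le\mathbb E_xe^{-V/2},\qquad V=\int\sum_{i,l}e_ie_l\,\omega^TK_s(x_i-x_l)\omega\ \nu(ds).$$

Suppose some $x_i$ is farther than $r\le1$ from all the others. Its diagonal term is $|\omega|^2$. Its cross terms total at most $8je^{-sr^2/4}|\omega|^2$ in modulus. The remaining terms have nonnegative sum, because $K_s$ is a covariance. The integrand is thus at least $|\omega|^2/2$ for $s\ge C/r^2$, and it is always nonnegative. By (15), $V\ge|\omega|^2r^{2\beta}/C$.

If no point is isolated in this way, the graph of $r$-close pairs contains a forest with $j$ edges. Integrating out leaves with (9) bounds the probability of this by $C(r/\tau)^{Pj}$.

Take $r=|\omega|^{-p}$. For $|\omega|\ge\Omega$ we get

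$$\mathbb E|\widehat Q(\omega)|^{2j}\le e^{-|\omega|^{2\epsilon}/C}+C(|\omega|^{-p}/\tau)^{Pj}\le C(|\omega|^{-p}/\tau)^{Pj}.$$

Let $D$ be the ball of radius $2\tau^{\beta-2\epsilon}$ about $F(y)$, and define

$$W=\operatorname{vol}(D)\int_{|\omega|>\Omega}|\widehat Q(\omega)|^2d\omega.$$

Minkowski's inequality and (17) give $\|W\|_{L^j}\le C^P\tau^{3\epsilon P}\le\tau^{2\epsilon P}$. By Markov's inequality and Lemma 1, except with probability $2\tau^{5P}$,

$$W\le\tau^{\epsilon P},\qquad\sup_{|x-y|\le\tau^{1-\epsilon}}|F(x)-F(y)|\le\tau^{\beta-2\epsilon}.\tag{18}$$

Assume (18). In particular, $Q$ has a square-integrable density $h$.

**Low frequencies.** We use a de la Vallée Poussin kernel. Let $D_1,D_2$ be centred balls of radii $P\Omega$ and $(P+1)\Omega$, and define $\Psi$ by

$$\widehat\Psi=1_{D_1}*1_{D_2}/\operatorname{vol}(D_1).$$

Then $0\le\widehat\Psi\le1$, and $\widehat\Psi=1$ on $|\omega|\le\Omega$. Up to normalisation, $\Psi$ is the product of the inverse transforms of the two indicators. The product rule, Cauchy–Schwarz and Plancherel give, for unit $u$,

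$$\|\partial_u\Psi\|_{L^1}\le(2P+1)\Omega\,(1+1/P)^{P/2}\le5P\Omega.$$

Let $\varphi$ be the density of $\mathcal N(0,\tau'^2I)$, where $\tau'\in\{\tau,2\tau\}$. The last bound gives $\|\Psi-\Psi*\varphi\|_{L^1}\le10P^{3/2}\tau^\epsilon$.

By (18) and Chebyshev's inequality, $h$ and $h*\varphi$ together have mass at most $6P\tau^{2\epsilon}$ outside $D$. On $D$, split $h=h*\Psi+(h-h*\Psi)$ and apply Cauchy–Schwarz and Plancherel to the second part. This yields

$$\|h-h*\varphi\|_{L^1}\le6P\tau^{2\epsilon}+10P^{3/2}\tau^\epsilon+2\sqrt W\le CP^{3/2}\tau^\epsilon.$$

On $\mathcal G'$, the law $Q$ has mass at most $P\tau^2$ outside the ball of radius $R$. So $h*\varphi$ is within $P\tau^2$ of $\mathcal M_{\tau'}$.

**Uniformity.** Let $y$ range over a $\tau^2$-net of at most $\tau^{-3P}$ points. Moving $y$ to the net changes $Q$ by at most $\tau$ in total variation. Over all nets and all $\tau$, (18) fails with probability at most $\sum_\tau2\tau^{2P}\le e^{-P}$. The errors above total at most $\tau^{\epsilon/2}$, and the conclusion extends to mixtures by convexity. ∎

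*Proof of Theorem 2.* Theorem 1 covers $n\le e^{c_1P}$ for some $c_1>0$. Assume $n>e^{c_1P}$, and take $c_0\le c_1/3$. Below, $c'>0$ may depend on $\kappa$ and may decrease from line to line.

**Step 1: every late block is controlled.** We claim that for some $0\le J\le C\log n$, and every $\Phi$ as in Lemma 6,

$$\mathbb E\,\Phi(\phi;w_{t+\ell+1},\dots,w_{t+\ell+T})\le\mathbb E\Phi^*+e^{-c'P}\qquad(J\le t\le n-\ell-T).\tag{19}$$

Given the fields, the iteration is Markov. By Lemma 6 it suffices that the conditional law of $w_t$ has expected distance at most $e^{-c'P}$ from $\mathcal M_{\tau_0}$.

If $\sigma_0>0$, take $J=1$ and split off an $\mathcal N(0,\tau_0^2I)$ part of the last additive noise. By (10) with $p=P$, the remaining centre has norm above $R$ with probability at most $e^{-P}$. This proves (19).

Suppose now that $\sigma_0=0$ and $k$ is rough. Let $\tau$ be a power of two in $[n^{-K}/2,n^{-K}]$, where $K$ is a large constant. We first show that replacing $w_0$ by $w_0+\tau\xi$ changes the law of $(\phi,w_1,\dots,w_n)$ by at most $3/n$.

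Apply Lemma 3 to both starting points with $s=n^{4/(1-\beta)}$ and $r=s^{-(1+\beta)/4}$. Then $sr^2=n^2$, and $r/\sqrt{m_s}\le C/n$ by (15). Each coupling therefore fails with probability at most $1/n$. The two Markov chains differ only in the mean of their first step. By (8), their total variation distance is on average at most $CP\tau^\beta/\sqrt{m_s}$, which is at most $1/n$ for large $K$.

It is therefore enough to prove (19) for the randomised start, whose law lies in $\mathcal M_\tau$. Put $J=\log_2(\tau_0/\tau)$. Apply Lemma 7 at scale $\tau$ for $t-J$ steps, and then double the scale in each of the remaining $J$ steps. Taking images under $F$ does not increase total variation. On the event of Lemma 7, the conditional law of $w_t$ is thus within

$$n\tau^{\epsilon/2}+\sum_{i<J}(2^i\tau)^{\epsilon/2}\le\frac1n+C\tau_0^{\epsilon/2}\le e^{-c'P}$$

of $\mathcal M_{\tau_0}$. This proves (19).

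**Step 2: the average.** Apply (19) to

$$\Phi=\min\Big(1,\ P^{-3}\Big|\frac1T\sum_{i=1}^Tx_i-Gb\Big|^2\Big).$$

On $\mathcal G$, every $|x_0|\le R+1$ has $Y\le CP^2$. Hence (13) gives

$$P^3\,\mathbb E\Phi^*\le CP\big(\sqrt\kappa\rho+P^4/T\big)+CP^3e^{-P}.$$

For the true iterates, (10) shows that the truncation is active with probability at most $e^{-P}$, so removing it costs at most $CP^2e^{-P/2}$. Every block average $\bar w$ covered by (19) therefore satisfies

$$\mathbb E|\bar w-Gb|^2\le CP\sqrt\kappa\rho+e^{-c'P}.$$

Partition $\{1,\dots,n\}$ into such blocks and at most $J+\ell+T$ other indices. By (10), these other indices contribute at most $CP(J+\ell+T)/n\le e^{-c'P}$ in $L^2$. The triangle inequality gives

$$\mathbb E|w_{\rm avg}-Gb|^2\le CP\sqrt\kappa\rho+e^{-c'P}.$$

By Lemma 5, the squared Wasserstein distance from $Gb$ to the target law is at most $CP(\kappa\rho+1/n)$. Since $1/n<e^{-c_1P}$, taking $\kappa$ small proves (5).

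**Step 3: the final iterate.** Apply (19) to the block ending at $n$, with $\Phi=\min(1,\,\big||x_T|/\sqrt P-\sqrt v\big|)$. By (12) and concentration of $|z_T|$, we have $\mathbb E\Phi^*\le C\sqrt\kappa+o(1)$. Theorem 1 gives the corresponding bound for $n\le e^{c_1P}$. Since $\kappa$ is arbitrary, $|w_n|^2/P-v\to0$ in probability. ∎
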